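# Closed-Form Gaussian Process Priors for Linear Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Every system of linear ordinary differential equations with constant coefficients has an exact Gaussian process prior, one whose support is the solution set, with an elementary covariance function. For partial differential equations (PDEs), the general construction gives only integrals over algebraic varieties. We study when these integrals can be avoided, for constant coefficients, bounded convex domains and real analytic covariance functions.

In two independent variables, an exact elementary covariance function exists if and only if every curve among the associated varieties of the system is a line or a conic. Otherwise no formula built from algebraic functions, exponentials and indefinite integrals is exact. The key result is that every Liouvillian solution of an irreducible equation of order at least three in two variables is an exponential polynomial.

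In $n$ variables, we construct an exact elementary covariance function when all associated varieties have degree at most two, and an exact holonomic one for every system. For a generic equation of order $d\ge\max(3,n)$, every exact holonomic covariance function needs special functions of differential order at least $d(d-1)^{n-1}$. This bound is attained on an open set of equations.

## 1 Introduction

A Gaussian process (GP) can carry a linear physical law in its covariance function, so that all samples and posterior means obey the law. Such a prior is *exact* if its support is the whole solution set. Besginow and Lange-Hegermann [1] found an exact prior for every system of linear ordinary differential equations (ODEs) with constant coefficients. They assemble its covariance function symbolically from a short table of elementary functions, and they note that the decoupling behind this table fails for PDEs.

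For PDEs, Härkönen, Lange-Hegermann and Raiţă [2] replace the table by integrals over algebraic varieties. Where the integrals can be evaluated, as for the heat equation, the outcome is again a formula. Elsewhere they use a finite-rank approximation. This leaves open whether the integrals are an artifact of the method. A system has many exact priors, and a better choice might always have a formula.

We show that this is not so, and in two variables we find the precise boundary. One direction is a construction from Gaussian and inverse Gaussian measures. For the other, we extract from an exact covariance function a single solution that satisfies no further equation with constant coefficients. We then show that this solution cannot have a closed form.

For bounded convex domains and real analytic covariance functions, the contributions are:

1. A classification of the systems in two variables that have an exact elementary or Liouvillian covariance function (Theorem 1).
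2. Exact covariance functions in every dimension, which are always holonomic and are elementary for associated varieties of degree at most two (Theorem 2).
3. A sharp lower bound on the order of the special functions in an exact holonomic covariance function, for generic equations of order $d\ge\max(3,n)$ (Theorem 3).
4. A description of all Liouvillian solutions of irreducible equations of order at least three in two variables (Theorem 4).

## 2 Related Work

Pushforwards of standard GPs give exact priors for controllable systems [3, 4], and [1] removes controllability for ODEs. Explicit kernels are known for several classical second-order PDEs [2, 5, 6]. The construction of [2] covers all systems with constant coefficients, and [7] adds boundary conditions. Ghost tasking [8] obtains symbolic kernels for an enlarged system and returns to the original one by conditioning. Our existence proof follows the scheme of [2] with different measures. We know of no earlier result that excludes closed-form exact priors for a PDE with constant coefficients.

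Solvability of linear ODEs by quadratures, or by equations of lower order, is decided by differential Galois theory [9, 10, 11]. Katz [12] computed the Galois groups of many Fourier transforms, including those of Airy and hypergeometric type. Such results concern a given holonomic system. The PDEs considered here have infinite-dimensional solution spaces, and their Liouvillian solutions are not known in advance to be holonomic.

The closest questions we know are when the Fourier transform of an elementary function is elementary [13], and when stationary phase is exact [14]. We use the principle, familiar from [13, 15], that critical values govern the growth of a Fourier transform. Lemma 5 proves the form we need.

## 3 Background

### 3.1 Exact covariance functions

Fix a nonempty bounded convex open set $\Omega\subset\mathbb R^n$ and a matrix $A$ over $\mathbb R[\partial_1,\dots,\partial_n]$ with $\ell$ columns. Covariance functions $k:\Omega\times\Omega\to\mathbb R^{\ell\times\ell}$ are always real analytic. We call $k$ **exact** if the columns of $k(\cdot,y)$, $y\in\Omega$, span a dense subspace of $\{f\in C^\infty(\Omega)^\ell:Af=0\}$. Equivalently, this solution set is the support of $\mathcal{GP}(0,k)$.

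Let $R=\mathbb C[z_1,\dots,z_n]$ act by $z_i\mapsto\partial_i$, and let $M$ be the quotient of $R^{1\times\ell}$ by the rows of $A$. The **associated varieties** $V_i\subset\mathbb C^n$ are the zero sets of the associated primes of $M$. For a single scalar equation, they are the zero sets of its irreducible factors over $\mathbb C$.

We use two parts of the Ehrenpreis–Palamodov theorem [16].

- There are finitely many $B_{ij}\in\mathbb C[x,z]^\ell$ such that the functions $B_{ij}(x,z)e^{x\cdot z}$, $z\in V_i$, are solutions and span a dense subspace of the complex solution set. For an irreducible scalar equation, the single multiplier $1$ suffices.
- A row $q\in R^{1\times\ell}$ kills all solutions if and only if its class in $M$ is zero.

For irreducible $P\in R$ of degree $d$, write $P_d$ for its top-degree part and $\bar P$ for its complex conjugate. A solution of $P(\partial)f=0$ is **degenerate** if it is also killed by some $a\in R\setminus(P)$. For $n=2$, the degenerate solutions are exactly those that are exponential polynomials, meaning finite sums $\sum p_i(x)e^{x\cdot z_i}$.

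### 3.2 Closed forms

We regard analytic functions as holomorphic on a polydisc, which we may replace by a smaller one finitely often. Write $\mathcal O$ and $\mathbb M$ for the holomorphic and the meromorphic functions on it.

Let $K\subset\mathbb M$ be a differential field containing $\mathbb C(x)$. A function is **$r$-solvable over $K$** if it lies in a finite tower of differential fields over $K$ in which each step adjoins one of the following:

- an algebraic element;
- an element whose partial derivatives lie in the preceding field;
- the entries of a fundamental matrix of an integrable linear system $\partial_iY=A_iY$ of size at most $r$ over the preceding field.

The case $r=1$ is called **Liouvillian**. It includes the **elementary** functions, obtained from algebraic functions, exponentials and logarithms, and also functions such as $\operatorname{erf}$. The case $r=2$ includes Bessel, Airy and Gauss hypergeometric functions.

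A function is **finite over $K$** if its derivatives span a finite-dimensional $K$-space. It is **holonomic** if it is finite over $\mathbb C(x)$. Finite sums of products of the special functions just named, at algebraic arguments, are holonomic and $2$-solvable.

The default base field is $\mathbb C(x)$. For covariance functions, these notions apply entrywise in all $2n$ variables. If $h(x,y)$ is $r$-solvable or holonomic, so is $h(\cdot,y)$ for every $y$ in a suitable polydisc: choose it so that the finitely many denominators in the defining equations do not vanish.

**Example 1.** A beam on an elastic foundation obeys $(\partial_2^2+\partial_1^4+c)u=0$, where $x_2$ is time. For $c=0$, the associated varieties are the parabolas $z_2=\pm iz_1^2$. For $c\ne0$, there is a single irreducible quartic.

## 4 Constructing and excluding closed forms

**Theorem 1 (two variables).** *For $n=2$, the following are equivalent.*

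1. *$A$ has an exact elementary covariance function.*
2. *$A$ has an exact Liouvillian covariance function.*
3. *Every associated variety of $A$ that is a curve has degree at most two.*

**Theorem 2 (existence).** *For every $n$, every $A$ has an exact holonomic covariance function. If all associated varieties have degree at most two, it can be chosen elementary as well.*

**Theorem 3 (generic equations).** *Let $n\ge2$, $d\ge\max(3,n)$ and $\delta=d(d-1)^{n-1}$. There is a nonempty Zariski open set $\mathcal U$ of irreducible polynomials of degree $d$ with the following properties.*

1. *If $P\in\mathcal U$ and $\{P=0\}$ is an associated variety of $A$, then every exact covariance function that is holonomic and $r$-solvable has $r\ge\delta$.*
2. *If $P\in\mathcal U$ is real and its real zero set has a compact component, then $P(\partial)u=0$ has an exact covariance function that is holonomic and $\delta$-solvable.*

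The hypothesis of part 2 holds on a nonempty open set of real polynomials.

### 4.1 The construction

Call a positive measure $\mu$ on an irreducible variety $V$ *determining* if every entire function that vanishes on its support vanishes on $V$. Put
$$k_V(x,y)=\int_V e^{x\cdot z+y\cdot\bar z}\,d\mu(z).$$

**Lemma 1.** *Every irreducible $V$ carries a determining measure for which $k_V$ converges absolutely near $\bar\Omega\times\bar\Omega$ and is holonomic. If $\deg V\le2$, then $k_V$ can be chosen elementary as well.*

*Proof.* Parametrize a piece of the smooth locus by an algebraic map $z(t)$ that is holomorphic near a real cube. Let $\mu$ be the image of Lebesgue measure on the cube. It is determining by the identity theorem. The integrand is holonomic in $(x,y,t)$, and integration over the cube preserves holonomicity [17].

If $\deg V\le2$, then $V$ is an affine subspace or a quadric hypersurface in one. In complex affine coordinates $z=a+Tw$, it is a product of copies of $\mathbb C$ and at most one of the quadrics in Table 1. Take the product of the listed measures on the real points. It is determining, and
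$$k_V(x,y)=e^{x\cdot a+y\cdot\bar a}\int e^{b\cdot w}d\mu,\qquad b=T^{\mathsf T}x+\bar T^{\mathsf T}y .$$

**Table 1.** Base covariance functions. Here $\sigma=\sum_{j=1}^m b_j^2$ and $\varepsilon\in\{0,1\}$.

| Factor | Measure | $\int e^{b\cdot w}d\mu$ |
|---|---|---|
| $\mathbb C$ | $e^{-w^2/2}dw$ | $\sqrt{2\pi}\,e^{b^2/2}$ |
| $w_0=\sum_{j=1}^m w_j^2$ | $e^{-\lambda w_0}dw_1\cdots dw_m$ | $(\pi/\beta)^{m/2}e^{\sigma/(4\beta)}$, with $\beta=\lambda-b_0$ |
| $w_+w_-=\varepsilon+\sum_{j=1}^m w_j^2$ | $w_+^{-(m+1)/2}e^{-\lambda(w_++w_-)}dw_+dw_1\cdots dw_m$ on $w_+>0$ | $\pi^{(m+1)/2}\beta^{-m/2}\gamma^{-1/2}e^{-2\sqrt{\varepsilon\beta\gamma}}$, with $\beta=\lambda-b_-$ and $\gamma=\lambda-b_+-\sigma/(4\beta)$ |

Since $b$ stays bounded, the integrals converge absolutely for large $\lambda$. The first two rows are Gaussian integrals. In the third, integrate over $w_1,\dots,w_m$ and then use
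$$\int_0^\infty t^{-1/2}e^{-\gamma t-\varepsilon\beta/t}dt=\sqrt{\pi/\gamma}\;e^{-2\sqrt{\varepsilon\beta\gamma}}.\qquad\square$$

*Proof of Theorem 2.* Write the operators $B_{ij}(x,\partial_x)$ with derivatives on the right, and set
$$k(x,y)=\operatorname{Re}\sum_{i,j}B_{ij}(x,\partial_x)\,\bar B_{ij}(y,\partial_y)^{\mathsf T}\,k_{V_i}(x,y).$$
This is a covariance function of the stated class, and its columns are solutions. Suppose a real compactly supported distribution $\tau$ kills all columns. Applying $\tau$ in both variables gives
$$\sum_{i,j}\int\bigl|\tau\bigl(B_{ij}(\cdot,z)e^{\,\cdot\,z}\bigr)\bigr|^2d\mu_i(z)=0.$$
The measures are determining, so $\tau$ kills all the exponential solutions of Section 3.1, and hence all solutions. The Hahn–Banach theorem gives exactness. $\square$

### 4.2 The obstruction

We need three results, proved in Appendices B, C and D respectively. The first concerns the sections $h(\cdot,y)$ of a kernel. Its hypotheses are needed: for $e^{x_1y_1}$, which solves $\partial_2u=0$ in each argument, every section is a single exponential.

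**Lemma 2.** *Let $P$ be irreducible and $P(\partial_x)h=\bar P(\partial_y)h=0$. Suppose that $h(\cdot,y)$ is degenerate for all $y$ in an open set.*

1. *If $n=2$ and $\deg P\ge2$, then $a(\partial_x)h=0$ for some $a\notin(P)$.*
2. *If $h$ is holonomic and $\{P=0\}$ is not covered by lines, then $a(\partial_x)\bar a(\partial_y)h=0$ for some $a\notin(P)$.*

**Theorem 4.** *Let $P\in\mathbb C[z_1,z_2]$ be irreducible of degree at least three. Then every Liouvillian solution of $P(\partial)f=0$ is an exponential polynomial.*

**Proposition 1.** *Let $n\ge2$ and $d\ge3$. There is a nonempty Zariski open set $\mathcal U$ of polynomials of degree $d$, defining smooth projective hypersurfaces transversal to the hyperplane at infinity, with the following property. If $P\in\mathcal U$ has a nondegenerate solution that is holonomic and $r$-solvable, then $r\ge d(d-1)^{n-1}$.*

*Proof of Theorems 1 and 3.* Let $k$ be exact and let $(P)$ be an associated prime. Choose a row $q$ whose class in $M$ has annihilator $(P)$, and put
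$$h(x,y)=q(\partial_x)\,k(x,y)\,\bar q(\partial_y)^{\mathsf T}.$$
Then $P(\partial_x)h=\bar P(\partial_y)h=0$. For $g\sim\mathcal{GP}(0,k)$, the function $a(\partial_x)\bar a(\partial_y)h$ is the covariance of $aq(\partial)g$. By exactness, it vanishes only if $aq$ kills every solution. Hence
$$a(\partial_x)\bar a(\partial_y)h\ne0\qquad\text{for all }a\notin(P).\tag{1}$$

In Theorem 1, the implication $1\Rightarrow2$ is clear, and $3\Rightarrow1$ follows from Theorem 2. Suppose $k$ is Liouvillian and $\deg P\ge3$. By Theorem 4, $h(\cdot,y)$ is degenerate for $y$ in an open set. Lemma 2 then contradicts (1). This proves $2\Rightarrow3$.

For Theorem 3, take $\mathcal U$ from Proposition 1. A smooth hypersurface of degree $d\ge n$ in $\mathbb P^n$ is not covered by lines. Indeed, a line through a general point would have a globally generated normal bundle of degree $n-1-d<0$. By Lemma 2 and (1), every open set of $y$ therefore contains a point where $h(\cdot,y)$ is nondegenerate. Proposition 1 gives part 1.

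For part 2, let $\mu$ be surface measure on the compact component divided by $|\nabla P|$, and let $\Theta(x)=\int e^{x\cdot z}d\mu$. The measure is determining, so $\Theta(x+y)$ is exact by the proof of Theorem 2. Write $P^{(j)}=\partial P/\partial z_j$. The vector fields $P^{(j)}\partial_{z_1}-P^{(1)}\partial_{z_j}$ preserve $\mu$, so $\Theta$ is killed by
$$P(\partial)\qquad\text{and}\qquad x_1P^{(j)}(\partial)-x_jP^{(1)}(\partial),\quad 2\le j\le n.$$
Their principal symbols have degrees $d,d-1,\dots,d-1$. They have no nonzero common zero over $\overline{\mathbb C(x)}$, because $\{P_d=0\}$ is smooth and a generic hyperplane is not tangent to it. By Bézout's theorem, the derivatives of $\Theta$ span a $\mathbb C(x)$-space of dimension at most $\delta$. Thus $\Theta(x+y)$ is holonomic and $\delta$-solvable. $\square$

## 5 Examples

**Two variables.** For the beam of Example 1 with $c=0$, Table 1 gives the exact covariance function
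$$\operatorname{Re}\Bigl[\beta^{-1/2}e^{-(x_1-y_1)^2/(4\beta)}\Bigr],\qquad\beta=\lambda-i(x_2-y_2),\quad\lambda>0.$$
For every $c\ne0$, no exact Liouvillian covariance function exists.

The planar Helmholtz equation $\Delta u+u=0$ is usually modelled with the Bessel kernel $J_0(|x-y|)$. Table 1 gives an elementary alternative, exact when $2|x_2|<\lambda$ on $\bar\Omega$:
$$\operatorname{Re}\Bigl[\zeta_+^{-1/2}e^{-\sqrt{\zeta_+\zeta_-}}\Bigr],\qquad\zeta_\pm=\lambda-i(x_1-y_1)\mp(x_2+y_2).$$

Table 2 lists further consequences of Theorem 1.

**Table 2.** Existence of an exact Liouvillian covariance function.

| Equation | Factorization over $\mathbb C$ | Exists |
|---|---|---|
| Heat, Klein–Gordon, telegraph | degree two | yes |
| Linearized Korteweg–de Vries, $u_t+u_{xxx}=0$ | irreducible cubic | no |
| Linearized Benjamin–Bona–Mahony, $u_t+u_x=u_{xxt}$ | irreducible cubic | no |
| Strongly damped wave, $u_{tt}=u_{xx}+u_{xxt}$ | irreducible cubic | no |
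| Linearized Kuramoto–Sivashinsky, $u_t+u_{xx}+u_{xxxx}=0$ | irreducible quartic | no |

**More variables.** By Theorem 2, every scalar second-order equation has an exact elementary covariance function in every dimension. By Theorem 3, a holonomic one for a generic third-order equation needs special functions of order at least $6$ in two variables and at least $12$ in three. The planar obstruction also reaches isotropic models in space-time.

**Corollary 1.** *Let $P$ be real, with $P(z_1^2,z_2)$ irreducible over $\mathbb C$ and of degree at least three. In three space dimensions, $P(\Delta,\partial_t)u=0$ has no exact Liouvillian covariance function of the form $\kappa(|x-y|,t,t')$.*

*Proof.* On radial functions, $\Delta=\rho^{-1}\partial_\rho^2\rho$. Hence $h=(\rho-\rho')\kappa(\rho-\rho',t,t')$ is Liouvillian and solves the planar equation $P(\partial_\rho^2,\partial_t)h=0$, and likewise in $(\rho',t')$. By Theorem 4, Lemma 2 and elimination of $\partial_\rho$, a nonzero polynomial in $\partial_t$ kills $h$. It then kills the covariance function, and hence all solutions. But exponential solutions have infinitely many time frequencies. $\square$

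## 6 Conclusion

In two variables, the symbolic approach of [1] extends precisely to systems whose associated curves are lines and conics. In every dimension, holonomic formulas are available, but for generic equations of order $d\ge\max(3,n)$ they require special functions of high order.

We do not give a classification for $n\ge3$, and Theorem 4 does not carry over literally. For instance, $\partial_1\partial_2\partial_3u=u$ has the elementary solution $x_1^{-1/3}x_2^{-2/3}\exp\bigl(3(x_1x_2x_3)^{1/3}\bigr)$. We also do not know whether holonomicity can be dropped from Theorem 3. Covariance functions that are singular on the diagonal lie outside our setting.

## References

[1] A. Besginow, M. Lange-Hegermann. Constraining Gaussian processes to systems of linear ordinary differential equations. NeurIPS, 2022.

[2] M. Härkönen, M. Lange-Hegermann, B. Raiţă. Gaussian process priors for systems of linear partial differential equations with constant coefficients. ICML, 2023.

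[3] C. Jidling, N. Wahlström, A. Wills, T. Schön. Linearly constrained Gaussian processes. NeurIPS, 2017.

[4] M. Lange-Hegermann. Algorithmic linearly constrained Gaussian processes. NeurIPS, 2018.

[5] C. Albert. Gaussian processes for data fulfilling linear differential equations. *Proceedings* 33, 2019.

[6] I. Henderson, P. Noble, O. Roustant. Stochastic processes under linear differential constraints. arXiv:2111.12035.

[7] J. Huang, M. Härkönen, M. Lange-Hegermann, B. Raiţă. Gaussian process priors for boundary value problems of linear partial differential equations. arXiv:2411.16663.

[8] J. Moser, C. Albert, S. Ranftl. Ghost tasking for parametrized Gaussian processes solving linear differential equations. arXiv:2610.12009.

[9] M. van der Put, M. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

[10] M. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. *Amer. J. Math.* 107, 1985.

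[11] K. A. Nguyen, M. van der Put. Solving linear differential equations. arXiv:0810.4039.

[12] N. Katz. *Exponential Sums and Differential Equations*. Princeton, 1990.

[13] P. Etingof, D. Kazhdan, A. Polishchuk. When is the Fourier transform of an elementary function elementary? arXiv:math/0003009.

[14] M. Kontsevich, A. Odesskii. When the Fourier transform is one loop exact? arXiv:2306.02178.

[15] Y. Ito, K. Takeuchi. On irregularities of Fourier transforms of regular holonomic D-modules. arXiv:1801.07444.

[16] R. Ait El Manssour, M. Härkönen, B. Sturmfels. Linear PDE with constant coefficients. *Glasgow Math. J.* 65, 2023.

[17] L. Lipshitz. D-finite power series. *J. Algebra* 122, 1989.

[18] I. Gelfand, M. Kapranov, A. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[19] J.-E. Björk. *Rings of Differential Operators*. North-Holland, 1979.

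[20] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

## Appendices

We repeatedly use the Wronskian criterion. Elements of a differential field are linearly dependent over the constants of some commuting derivations if and only if all their generalized Wronskians in those derivations vanish. Such a dependence is therefore preserved and reflected by differential embeddings.

### A Three tools

**Lemma 3.** *Let $u$ belong to a module over a Weyl algebra in characteristic zero. Let $\mathfrak w$ be its annihilator among the operators with constant coefficients. If $\Lambda=\sum_{|\alpha|\le m}x^\alpha\Lambda_\alpha(\partial)$ kills $u$, then $\sum_{|\alpha|=m}(\nabla g)^\alpha\Lambda_\alpha\in\mathfrak w$ for every $g\in\mathfrak w$.*

*Proof.* The $m$-fold commutator of $g(\partial)$ with $\Lambda$ kills $u$, and it equals $m!$ times this sum. $\square$

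For $f$ finite over $K$, let $L\subset\mathbb M$ be the Picard–Vessiot field of the module $K[\partial]f$. Let $G$ be its Galois group and $\mathfrak g$ the Lie algebra of $G$ [9, Ch. 1 and App. D]. The conjugates of $f$ span the solution space, on which $G$ acts faithfully. Part 1 below is essentially the criterion of Kolchin and Singer [9, 10].

**Lemma 4.** *Let $f$ be finite and $r$-solvable over $K$.*

1. *Every simple subalgebra of $\mathfrak g$ embeds in $\mathfrak{gl}_r$.*
2. *If $r=1$ and $f$ is a nondegenerate solution of $P$, then there is a nondegenerate solution $g$ such that $dg/g$ has coefficients algebraic over $K$.*

*Proof.* Call a Lie algebra *small* if it has the property in part 1. Smallness passes to subalgebras, extensions and, by Levi's theorem, quotients. Let $\mathfrak a$ be the least ideal of $\mathfrak g$ with small quotient. It is $G$-stable, and it has no nonzero small quotient, since the corresponding least ideal of $\mathfrak a$ is again $G$-stable.

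Let $(K_j)$ be the tower, and put $\mathfrak g_j=\operatorname{Lie}\operatorname{Gal}(LK_j/K_j)$. Each $\mathfrak g_{j+1}$ is an ideal of $\mathfrak g_j$ with small quotient, so $\mathfrak a\subset\mathfrak g_j$ for all $j$. Thus $\mathfrak a$ kills $f$. Being $G$-stable, it kills all conjugates of $f$, so $\mathfrak a=0$.

For $r=1$, the identity component $G^\circ$ is solvable. Choose $a\notin(P)$ that kills all degenerate elements of the finite-dimensional solution space $W$. Then $aW$ is nonzero and $G$-stable, and its nonzero elements are nondegenerate. The Lie–Kolchin theorem gives an eigenvector $g\in aW$ of $G^\circ$. The coefficients of $dg/g$ are fixed by $G^\circ$, hence algebraic. $\square$

Suppose now that a generic linear form $z\mapsto x\cdot z$ has a critical point $z(x)$ on the smooth locus of $V=\{P=0\}$. This holds for plane curves of degree at least two, and for generic $P$ of degree at least two. The **critical values** $S(x)=x\cdot z(x)$ are nonzero algebraic functions, homogeneous of degree one, with $\nabla S=z(x)$.

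Let $E=\sum x_i\partial_i$ and $\Bbbk=\mathbb C(x_2/x_1,\dots,x_n/x_1)$. Embed $\overline{\mathbb C(x)}$ in the Puiseux field
$$\hat K=\bigcup_e\bar\Bbbk((x_1^{-1/e})).$$
By the Levelt–Turrittin theorem [9, Ch. 3], a finite-dimensional module over $(\hat K,E)$ has a filtration with quotients of rank one, of the form $Ev=\varphi v$. The terms of positive degree in these *eigenvalues* $\varphi$ are invariants of the module.

**Lemma 5.** *If $f$ is a nondegenerate holonomic solution, then every critical value $S$ is the leading term of an eigenvalue of $\hat K\otimes\mathbb C(x)[\partial]f$.*

*Proof.* Let $\Lambda=\sum a_j(x)E^j$ be an operator of least order in $E$ that kills $f$, with polynomials $a_j$. Put $m=\max_j(\deg a_j+j)$. Lemma 3 with $g=P$, together with homogeneity, gives
$$\sum_{\deg a_j+j=m}a_j^{\rm top}(x)\,S^j=0.$$
Over $\hat K$, factor $\Lambda=a\prod(E-\varphi_i)$, where the $\varphi_i$ are eigenvalues. Give both $x_1$ and $E$ degree one. The associated graded ring is commutative, and the display says that $S$ is a root of the initial form of $\Lambda$. The nonzero roots of that form are the leading terms of the $\varphi_i$ of degree one. $\square$

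### B Proof of Lemma 2

**Part 1.** Baire's theorem and the Wronskian criterion give, for $i=1,2$, a nonzero polynomial in $\partial_{x_i}$ with coefficients meromorphic in $y$ that kills $h$. On a smaller polydisc, therefore,
$$h=\sum_ip_i(x,y)\,e^{x\cdot z^{i}(y)},$$
where the $p_i\ne0$ are polynomial in $x$ and the $z^i(y)\in V$ are distinct and holomorphic. Each summand is killed by $\bar P(\partial_y)$. It suffices to show that each $z^i$ is constant.

Suppose that a summand $pe^{x\cdot z}$ has nonconstant $z$. Locally $z=\zeta(w(y))$, where $\zeta$ parametrizes $V$. The terms of highest degree in $x$ give $\bar P_d(\nabla w)=0$. Since $\bar P_d$ is a product of linear forms, we may choose linear coordinates in which $z$ depends only on $y_2$.

Write $\bar P=\sum_{j\le J}Q_j(\partial_{y_1})\partial_{y_2}^j$ with $Q_J\ne0$. Here $J\ge1$, since $V$ is not a line. Then
$$\sum_jQ_j(\partial_{y_1})\bigl(\partial_{y_2}+x\cdot z'(y_2)\bigr)^jp=0.$$
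Hence $Q_J(\partial_{y_1})$ kills the part of $p$ of highest degree in $x$. So $Q_J(\partial_{y_1})p$ solves the same equation and has lower degree. By iteration, a power of $Q_J$ kills $pe^{x\cdot z}$.

This power is coprime to $\bar P$. Thus the functions $y\mapsto pe^{x\cdot z}$ lie in one finite-dimensional space, and so do the functions $x\mapsto pe^{x\cdot z}$. This is impossible, since $z$ takes infinitely many values.

**Part 2.** We first find $Q\in\mathbb C[y,z]\setminus(P)$ with $Q(y,\partial_x)h=0$. By Baire's theorem and the Wronskian criterion, such an operator exists with coefficients meromorphic in $y$. The criterion gives the same for each Galois conjugate of $h$.

Take a basis $h_j$ of the solution space consisting of conjugates, and multiply the corresponding operators. This gives a nontrivial relation
$$\sum_ic_i(y)\,a_i(\partial_x)h_j=0\qquad\text{for all }j,$$
where the $a_i\in R$ are linearly independent modulo $P$. Write $a_ih=\sum_l\alpha_{il}b_lh$ in a $\mathbb C(x,y)$-basis $(b_lh)$ of the derivatives of $h$. The matrix $(b_lh_j)$ is invertible, so $\sum_ic_i\alpha_{il}=0$ for all $l$. After clearing denominators and comparing coefficients in $x$, this is a linear system over $\mathbb C(y)$. It therefore has a nontrivial polynomial solution, which gives $Q$.

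Next, localize the space of functions killed by $P(\partial_x)$ at the prime $(P)$, and extend scalars to an algebraic closure $\mathbb L$ of $\mathbb C(V)$. The result is a module over the Weyl algebra $\mathbb L[y]\langle\partial_y\rangle$. In it, $h$ is killed by $\bar P(\partial_y)$ and by a nonzero polynomial $Q\in\mathbb L[y]$.

Let $\mathfrak w$ be a minimal prime over the annihilator of $h$ in $\mathbb L[\partial_y]$, with zero set $W$. Some element $b(\partial_y)h$ has annihilator $\mathfrak w$, and a power of $Q$ kills it. By Lemma 3, $Q^{\rm top}$ vanishes on all conormal vectors of $W$. So the projective dual of $W$ lies in a conical hypersurface whose vertex is the hyperplane at infinity.

If the dual were a hypersurface, it would itself be such a cone, and biduality would put $W$ at infinity. Hence the dual has codimension at least two, which implies that $W$ is covered by lines [18, Ch. 1].

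Choose $c\in R\setminus(\bar P)$ that vanishes on all lines in $\{\bar P=0\}$. It also does so over $\mathbb L$, so it lies in every such $\mathfrak w$. A power $c^N$ therefore kills $h$ in the localization. This means that $b(\partial_x)c(\partial_y)^Nh=0$ for some $b\in R\setminus(P)$. Take $a=b\bar c^N$. $\square$

### C Proof of Theorem 4

Here $n=2$, and $P$ is irreducible of degree $d\ge2$. Let $F$ be the field of meromorphic functions of $x_2$, and $\mathcal O_2\subset F$ the holomorphic ones.

**Lemma 6.** *If a nondegenerate solution $f$ has $df/f$ algebraic over $\mathbb C(x)$, then $d=2$.*

*Proof.* The eigenvalues in Lemma 5 are among the conjugates of $Ef/f$. Replacing $df/f$ by a conjugate, we may assume that $Ef/f$ has a critical value $S$ as its leading term.

Expand the closed algebraic form $df/f$ at a general point of the line at infinity, and choose linear coordinates in which this point is $x_2/x_1=0$. Integration gives a convergent expansion
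$$\log f=S+\rho\log x_1+\sum_{\alpha\in\frac1e\mathbb Z,\ \alpha<1}\Phi_\alpha .$$
Here $\rho$ is constant, and $\Phi_\alpha$ is $x_1^\alpha$ times a holomorphic function of $x_2/x_1$.

We claim that $\Phi_\alpha=0$ for $0<\alpha<1$. The PDE gives $P(\nabla\log f)=O(x_1^{-1})$. Also $P(\nabla S)=0$ and $\nabla P(\nabla S)=\lambda x$, where $\lambda\ne0$ is homogeneous of degree $-1$. The largest such $\alpha$ with $\Phi_\alpha\ne0$ would contribute the uncancelled term $\alpha\lambda\Phi_\alpha$, of degree $\alpha-1>-1$. This proves the claim.

Multiplying $f$ by an exponential and translating $V$, we may assume $\nabla S(1,0)=0$. Then $S=O(x_2^2/x_1)$. As the direction was general, $P$ has degree $d$ in $z_2$, and $P(0,z_2)$ vanishes to order exactly two at $0$.

Now $f=x_1^\rho\sum_{j\ge0}a_j(x_2)x_1^{-j/e}$ with polynomials $a_j$. The series converges uniformly for $|x_2|\le1$ and large $|x_1|$. It is infinite, since otherwise a power of $\partial_2$ would kill $f$. Splitting $j$ modulo $e$ gives a solution $\sum_jb_j(x_2)x_1^{\nu-j}$ with infinitely many nonzero terms. Its Borel transform
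$$B(z_1,x_2)=\sum_{j\ge0}b_j(x_2)\frac{(-z_1)^j}{\Gamma(j-\nu)}$$
is nonzero and entire in $z_1$. The transform turns $\partial_1$ into multiplication by $z_1$, so $P(z_1,\partial_2)B=0$.

By Hensel's lemma, $P=UW$ in $\mathbb C[[z_1]][z_2]$, with $W$ monic quadratic and $U(0,0)\ne0$. The operator $U(z_1,\partial_2)$ is injective on $\mathbb C[x_2][[z_1]]$, which contains $B$. Hence $W(z_1,\partial_2)B=0$.

The Taylor coefficients of $B$ in $x_2$ are entire in $z_1$. By considering minors, we see that $B,\partial_2B,\partial_2^2B$ are linearly dependent over the meromorphic functions on $\mathbb C$. The monic minimal polynomial of $\partial_2$ on $B$ over that field has degree one or two and divides $P$. Its coefficients are algebraic over $\mathbb C(z_1)$ and meromorphic on $\mathbb C$, hence rational. Irreducibility of $P$ gives $d\le2$. $\square$

**Lemma 7.** *If a solution $f$ is killed by a nonzero operator in $F[x_1]\langle\partial_1\rangle$, then $f$ is holonomic.*

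*Proof.* Write $P=\sum_{j\le J}Q_j(z_1)z_2^j$, with $Q_J\ne0$ and $J\ge1$. Localize $\mathbb M$ at the nonzero elements of $F[z_1]$, where $z_1$ acts as $\partial_1$. The result is an $F(z_1)$-space on which $x_1$ and $\partial_2$ act as commuting connections. The element $f$ satisfies an equation in each of them, so the $x_1^i\partial_2^jf$ span a finite-dimensional subspace.

In this subspace, $P(z_1,\partial_2)v=0$ is a linear ODE system in $x_2$. Its solutions have finite dimension over the constants $\mathbb C(z_1)$.

The operator $Z=x_1P^{(2)}(\partial)-x_2P^{(1)}(\partial)$ commutes with $P(\partial)$, so all $Z^jf$ are solutions. Hence some $g=\sum_{j\le m}q_j(\partial_1)Z^jf$, with $q_j\in\mathbb C[z_1]$ and $q_m\ne0$, vanishes in the localization. That is, a nonzero element of $F[\partial_1]$ kills $g$. On a smaller polydisc,
$$g=\sum_ip_i\,e^{\lambda_i(x_2)x_1},\qquad 0\ne p_i\in\mathcal O_2[x_1].$$
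Each summand is a solution. The terms of highest degree in $x_1$ give $Q_J(\lambda_i)(\lambda_i')^J=0$, so $\lambda_i$ is constant. Thus $q(\partial_1)g=0$ for some nonzero $q\in\mathbb C[z_1]$.

Filter the Weyl algebra by degree in $x$. The characteristic variety of the module generated by $f$ lies in
$$\bigl\{P(z)=0,\ \ q(z_1)q_m(z_1)\bigl(x_1P^{(2)}(z)-x_2P^{(1)}(z)\bigr)^m=0\bigr\}\subset\mathbb C^4,$$
which has dimension at most two. Holonomicity of modules is invariant under exchanging $x$ and $\partial$, and it implies finite rank over $\mathbb C(x)$ [19, Chs. 1 and 3]. So $f$ is holonomic. $\square$

*Proof of Theorem 4.* Suppose that $d\ge3$ and that a nondegenerate Liouvillian solution exists.

**Step 1: deforming the tower.** Consider nondegenerate solutions $f$ for which $\omega=df/f$ is algebraic over a Liouvillian tower. Choose one whose tower has least transcendence degree over $\mathbb C(x)$. This degree is positive by Lemma 6.

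So $\omega$ is algebraic over $K(\theta)$, where $K$ is a tower of smaller transcendence degree, $\theta$ is transcendental over $K$, and either $d\theta$ or $d\theta/\theta$ has coefficients in $K$. After a finite extension of $K$, the form $\omega$ has a Puiseux expansion in $\theta^{-1/e}$ over $K$. By Eisenstein's theorem, its coefficients lie in a finitely generated ring, so they are holomorphic on a common polydisc. Minimality and Lemma 4 give:

$$\text{Every solution that is finite and Liouvillian over }K\text{ is an exponential polynomial.}\tag{2}$$

Let $c=s^{-e}$ be a new constant. Substitute $\theta+c$ for $\theta$ in the first case, and $c\theta$ in the second, and expand in $s$. This defines a differential embedding $K(\theta,\omega)\to\mathbb M((s))$ over $K$. The image of $\omega$ is $d\Phi$, where $\Phi=\sum\varphi_js^j\in\mathcal O((s))$. Each $d\varphi_j$ has coefficients in $K[\theta]$ or $K[\theta^{\pm1/e}]$, and we take $\varphi_j=0$ whenever $d\varphi_j=0$.

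Let $f_c=e^\Phi$ denote the generator of a rank-one differential module over $\mathcal O((s))$ with $df_c=f_c\,d\Phi$. Then $P(\partial)f_c=0$. Since $d\Phi$ is algebraic over $\mathbb M(s)$, the elements $\partial_1^jf_c$ are linearly dependent over $\mathbb M(s)$, in any linear coordinates.

We will use the following *descent* property. For a subfield $\mathbb E\subset\mathbb M$, elements of $\mathbb E((s))$ that are dependent over $\mathbb M(s)$ are dependent over $\mathbb E(s)$. To see this, clear denominators and apply a suitable $\mathbb E$-linear functional $\mathbb M\to\mathbb E$ to all coefficients.

The next two steps show that, in suitable linear coordinates,
$$f_c=e^{\Psi}\sum_{i=1}^me^{\psi_i}p_i,\tag{3}$$
with $\Psi\in\mathcal O_2[x_1][s^{-1}]$, distinct $\psi_i\in x_1\mathcal O_2[x_1]$, and $p_i\in\mathcal O_2[x_1]((s))$.

**Step 2: $\Phi$ has no negative powers of $s$.** Then $d\varphi_0$ has coefficients in $K$, and $f_c=\sum_{j\ge0}f_js^j$. Each $f_j$ is a solution, equal to $e^{\varphi_0}$ times a polynomial in $\varphi_1,\dots,\varphi_j$. The functions that are finite and Liouvillian over $K$ are closed under sums, products and primitives. So (2) shows that each $f_j$ is an exponential polynomial. Write
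$$f_c=\sum_{z\in V}e^{x\cdot z}p_z,\qquad p_z\in\mathbb C[x][[s]],$$
where finitely many $z$ contribute to each power of $s$.

By descent, $f_c$ is killed by a finite sum $\sum_ue^{x\cdot u}\Lambda_u$ with nonzero $\Lambda_u\in\mathbb C[x,s]\langle\partial_1\rangle$. Fix one $u$. As $V$ is not a line, $V\cap(V+u'-u)$ is finite for $u'\ne u$. For $z$ outside these finite sets, the coefficient of $e^{x\cdot(z+u)}$ gives $\Lambda_u(e^{x\cdot z}p_z)=0$.

If $p_z\ne0$, take the lowest power of $s$ in this equation and then the highest degree in $x$. This shows that $z_1$ is a root of a nonzero polynomial depending only on $\Lambda_u$. So only finitely many $p_z$ are nonzero, which proves (3) with $\Psi=0$.

**Step 3: $\Phi$ has leading term $\varphi s^{-N}$ with $N>0$.** The leading term of the PDE is $P_d(\nabla\varphi)=0$. Choose linear coordinates in which $\varphi=\varphi(x_2)$, and shrink the polydisc so that $\varphi'$ has no zeros.

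As a polynomial in $z_1$, $P$ has positive degree and distinct roots $\zeta_i\in\mathbb C((z_2^{-1/\nu}))$, for some $\nu$. Replacing $s$ by a root, we may assume $\nu\mid N$. We make these series act by the classical device of fractional powers of differential operators.

Let $X\in\mathcal O((s))$ have the same negative powers as $\Phi$, and put
$$T_X=s^N(\partial_2+\partial_2X)=\varphi'+O(s)\ \in\ \mathcal O[\partial_2][[s]],$$
where $\partial_2X$ acts by multiplication. Fix $\varrho=(\varphi')^{1/\nu}$. The map $Y\mapsto\sum_{i+j=\nu-1}\varrho^iY\varrho^j$ is bijective on $\mathcal O[\partial_2]$, since it multiplies leading coefficients by the unit $\nu\varrho^{\nu-1}$. Solving order by order gives a unique root $T_X^{1/\nu}=\varrho+O(s)$, and this root is invertible.

The root commutes with $\partial_1+\partial_1X$. Indeed, $T_X$ does, so the lowest coefficient of the commutator lies in the kernel of the same map. By uniqueness, conjugation with $e^{X-\Phi}$ carries $T_\Phi^{1/\nu}$ to $T_X^{1/\nu}$.

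Letting $z_2^{-1/\nu}$ act as $s^{N/\nu}T_\Phi^{-1/\nu}$ therefore makes $\mathcal O((s))e^\Phi$ a vector space over $\mathbb C((z_2^{-1/\nu}))$. On it, $z_2$ acts as $\partial_2$, and $\partial_1$ is linear. Since $P(\partial)f_c=0$, the element $f_c$ is a finite sum of eigenvectors of $\partial_1$ with eigenvalues $\zeta_i$.

On a smaller polydisc, each of these eigenvectors is a power of $s$ times $e^X$, with $X=\sum\chi_js^j$ as above. Write its eigenvalue as $\sum_{l\le l_0}\gamma_lz_2^{l/\nu}$ with $\gamma_{l_0}\ne0$. Then
$$\partial_1X=\sum_{l\le l_0}\gamma_l\,s^{-lN/\nu}\,T_X^{l/\nu}(1).\tag{4}$$
The left side has order greater than $-N$ in $s$, so $l_0<\nu$.

We show by induction on $J$ that $\chi_J\in\mathcal O_2[x_1]$. This holds for $\chi_{-N}=\varphi$. If it holds for all $j<J$, then the coefficients of $T_X$ below order $J+N$ lie in $\mathcal O_2[x_1][\partial_2]$. The same is true of every $T_X^{l/\nu}$, since roots and inverses can be computed in that subring. The coefficient of $s^J$ on the right of (4) involves only the orders $J+lN/\nu<J+N$. So $\partial_1\chi_J$, and hence $\chi_J$, lies in $\mathcal O_2[x_1]$.

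Take for $\Psi$ the common part with negative powers of $s$, and for the $\psi_i$ the functions $\chi_0-\chi_0|_{x_1=0}$. Collecting terms gives (3).

**Step 4: conclusion.** Let $\mathbb E=F(x_1)(e^{\psi_1},\dots,e^{\psi_m})$. Exponentials of distinct elements of $x_1F[x_1]$ are linearly independent over $F(x_1)$. Thus each character of the group generated by the $\psi_i$ defines an automorphism of $\mathbb E$ that commutes with $\partial_1$.

Consider the elements of $\mathbb E((s))e^\Psi$ whose $\partial_1$-derivatives span a finite-dimensional $\mathbb E(s)$-space. They form a vector space stable under these automorphisms. By descent it contains $f_c$, so by independence of characters it contains each summand of (3). By descent again, each summand satisfies a linear ODE in $x_1$ over $F(x_1,s)$. Hence so does $f_c$.

So finitely many elements $x_1^i\partial_1^jf_c/f_c$ have vanishing Wronskian in $x_1$. The embedding of Step 1 transfers this to $f$. By Lemma 7, $f$ is holonomic. Lemma 4 over $\mathbb C(x)$ and Lemma 6 now give $d=2$, a contradiction. $\square$

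### D Proof of Proposition 1

Put $\delta=d(d-1)^{n-1}\ge6$. Call a hypersurface in $x$-space *characteristic* if $P_d$ vanishes on its conormal vectors.

**Step 1: the set $\mathcal U$.** We impose three conditions.

(i) The projective closure of $V$ is smooth and transversal to the hyperplane at infinity. Its dual hypersurface then has degree $\delta$. The critical values $S_1,\dots,S_\delta$ are the sheets of the projection of the dual from the point that represents this hyperplane.

(ii) The group $\Gamma=\operatorname{Gal}(\bar\Bbbk/\Bbbk)$ permutes the $S_i\in\bar\Bbbk x_1$ as the full symmetric group. For a fixed smooth hypersurface, this holds for a general choice of the hyperplane at infinity. Indeed, a general plane section of the dual is an irreducible curve, and its projection from a general point has simple branching. The monodromy group is thus transitive and generated by transpositions.

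(iii) The critical values ramify along an irreducible hypersurface $B\subset\mathbb P^{n-1}$ whose cone is not characteristic. Suppose the Gauss map of $V$ has a fold with kernel direction $v$. Two critical points are then exchanged around a conical hypersurface with conormal $v$, so it suffices that $P_d(v)\ne0$. Such a fold occurs at the origin, with $v=e_1$, for
$$z_n-z_1^3-\sum_{1<j<n}z_j^2,$$
with $-z_1^d$ added if $d>3$. It persists under small perturbations of $P$.

Conditions (i) and (ii) and the existence of such a fold are constructible, and each holds on a Zariski dense set. So all three hold on a nonempty Zariski open set $\mathcal U$.

Let $\Gamma_B$ be the closed normal subgroup of $\Gamma$ generated by the inertia groups along $B$. It acts on the $S_i$ through a nontrivial normal subgroup of the symmetric group, which contains the alternating group. The $S_i$ are distinct, since their gradients are. Hence
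$$\operatorname{span}_{\mathbb Q}\{S_i-S_j\}\ \text{ is an irreducible }\Gamma_B\text{-module of dimension }\delta-1.\tag{5}$$

**Step 2: ramification.** Let $f$ be a nondegenerate holonomic $r$-solvable solution, and put $N=\mathbb C(x)[\partial]f$. Let $K'$ be the algebraic closure of $\mathbb C(x)$ in its Picard–Vessiot field $L$, so that $\operatorname{Gal}(L/K')=G^\circ$.

Every solution of $N$ solves $P$. Zerner's theorem [20, Thm. 9.4.7] states that a holomorphic solution extends across a noncharacteristic $C^1$ boundary point. At a general point of a noncharacteristic component $\{g=0\}$ of the singular locus of $N$, apply it to the side $\operatorname{Re}g<0$. All solutions extend, so the local monodromy is trivial. Thus, in $\mathbb C^n$, the field $K'$ ramifies only along characteristic hypersurfaces.

If $\{g=0\}$ is characteristic, so is its asymptotic cone $\{g^{\rm top}=0\}$. To see this, take coordinates in which $g$ is monic in $x_n$ of degree $\deg g$. The roots $x_n=\psi(x_1,\dots,x_{n-1},\epsilon)$ of $g(x/\epsilon)$ are Puiseux series in $\epsilon$ whose constant terms are the roots of $g^{\rm top}$. They satisfy $P_d(-\nabla\psi,1)=0$, and we may set $\epsilon=0$.

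Consequently, the closure of the affine branch locus of $K'$ does not contain $B$. By purity of the branch locus, near a general point of $B$ the covering defined by $K'$ ramifies only along the hyperplane at infinity. It is locally a disjoint union of Kummer coverings. So the residue field $\Bbbk'\subset\bar\Bbbk$ of $K'\subset\hat K$ is unramified along $B$, and $\Gamma_B$ fixes $\Bbbk'$.

**Step 3: exponents.** For a differential module $N'$ over $K'$, let $\operatorname{Exp}N'\subset\bar\Bbbk x_1$ be the set of terms of degree one in the eigenvalues of $\hat K\otimes N'$. These sets combine by union in exact sequences, add under tensor products, and change sign under duals.

They are also $\Gamma_B$-stable. The completion of $K'$ is $\Bbbk'((\pi))$, where $\pi^e=a/x_1$ and $a\in\Bbbk'$. Each element of $\Gamma_B$ therefore extends to a differential automorphism of $\hat K$ that fixes $K'$, once the roots of $x_1$ are multiplied by suitable roots of unity.

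By Lemma 5, $S_1\in\operatorname{Exp}N_1$ for a simple subquotient $N_1$ of $K'\otimes N$. The unique element $S_0$ of $\operatorname{Exp}(\det N_1)$ is fixed by $\Gamma_B$. Averaging over the eigenvalues of $N_1$ gives
$$S_1-S_0/\operatorname{rank}N_1\ \in\ \operatorname{span}_{\mathbb Q}\operatorname{Exp}(\operatorname{End}N_1).\tag{6}$$

The module $N_1$ corresponds to an irreducible representation of $G^\circ$. So $G^\circ$ acts on the representation corresponding to $\operatorname{End}N_1$ through a product of simple adjoint groups $G_j$. By Lemma 4 and Levi's theorem, the Lie algebra of $G_j$ has a nontrivial irreducible representation $\rho_j$ of dimension at most $r$.

The group $G_j$ acts faithfully on $\operatorname{End}\rho_j$ by algebra automorphisms. Let $\mathcal A_j$ be the corresponding differential algebra over $K'$, and put $U_j=\operatorname{span}_{\mathbb Q}\operatorname{Exp}\mathcal A_j$.

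Over the algebraically closed field $\hat K$, the algebra $\mathcal A_j$ is a matrix algebra. On it, $E$ differs from entrywise differentiation by an inner derivation. Thus $\hat K\otimes\mathcal A_j$ is the endomorphism module of an $E$-module of rank at most $r$. Its exponents are differences of at most $r$ elements, so $\dim U_j\le r-1$.

The sum of the $\operatorname{End}\rho_j$ is a faithful self-dual representation of $\prod G_j$. Hence $\operatorname{End}N_1$ is a subquotient of a sum of tensor products of the $\mathcal A_j$. By (6),
$$S_1\in\mathbb QS_0+\sum_jU_j.$$
This space is $\Gamma_B$-stable, so it contains all the $S_i$. Each of its composition factors is trivial or has dimension at most $r-1$. Comparison with (5) gives $r\ge\delta$. $\square$
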